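# Expansion Suffices: The Gaussian Limit on Sparse Support Recovery for Deterministic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp information-theoretic thresholds for recovering the support of a $k$-sparse vector $\beta\in\mathbb R^p$ from a sketch $\mathbf Y=\mathbf X\beta+\mathbf Z$ are usually proved by averaging over a random matrix. Such proofs do not identify which property of the matrix is responsible. We show that expansion, measured by entropy, is sufficient. For signals with equal non-zero entries and $1\ll k\ll p$, *every* entropy expander with $n\ge 2k\log(p/k)$ rows satisfies
$$I(\beta;\mathbf Y)=\min\Big\{k\log\frac pk,\ \frac n2\log(1+\mathrm{SNR})\Big\}+o(n).$$
No matrix of the same column weight does better. Under a weak minimum-distance condition, it follows that every such expander recovers almost all of the support at exactly the Gaussian threshold, for all $\mathrm{SNR}\le e-1$. The column weight need only be $\omega(\log(p/k))$. The proof replaces random coding by an interpolation along the capacity curve.

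## 1 Introduction

A linear sketch of a sparse vector $\beta\in\mathbb R^p$ consists of $n$ noisy measurements
$$\mathbf Y=\mathbf X\beta+\mathbf Z. \tag{1}$$
Binary matrices with $d\ll n$ ones per column are attractive because they are cheap to store and to update. Their $\ell_1$ error guarantees are also well understood: up to constant factors, they follow from a deterministic property, expansion [2].

Scarlett and Cevher [1] asked how these matrices compare with Gaussian ones for *support recovery*, constants included. For fixed sparsity $k$, they found the threshold of the standard random construction and showed that it is close to the Gaussian threshold unless the noise is low. They also observed numerically that the two are close in just the range where the matrix expands well. Their proof, however, makes no use of expansion. It relies on the independence of the columns.

In this paper, we prove that expansion itself yields the Gaussian performance. For equal non-zero entries, the Gaussian threshold for recovering almost all of the support is
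$$n^*=\frac{2k\log(p/k)}{\log(1+\mathrm{SNR})}. \tag{2}$$
We show that, for $\mathrm{SNR}\le e-1$, it is attained by every matrix whose large column sets expand, in entropy, as well as those of a random matrix. The only other hypotheses are a spectral bound and a minimum-distance bound, and neither needs a sharp constant.

The difficulty is that expansion only limits how many *individual* columns can correlate with a given vector. Testing columns individually requires $2(1+1/\mathrm{SNR})k\log(p/k)$ measurements, which is strictly more than (2). To reach (2), one must rule out *sums* of $k$ wrong columns, and for a fixed matrix there is no probability estimate to put in a union bound. We instead increase the sparsity and the SNR together, along the curve on which (2) holds with equality. Expansion implies that the uncertainty created by the first change is removed by the second.

Information-theoretic limits for dense random designs appear in [3–7], and a recent result for sparse random designs appears in [8]. The multiple-access interpretation is from [4], and the all-or-nothing phenomenon for Gaussian designs is from [7]. For deterministic matrices, coherence gives support recovery without sharp constants [9]. Sharp results for deterministic or nearly deterministic matrices concern particular estimators, such as convex programs [10, 11]. We know of no earlier expansion-type condition that implies the optimal decoder's threshold (2) at a fixed SNR.

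The closest results in spirit are for single-user coding, where capacity is known to follow from optimal list-decodability [12] or, on erasure channels, from symmetry [13]. Our proof uses the I-MMSE identity [14] and a variant of the pinning method [15]. Integrating a first-order inequality for the mutual information is an idea from the Hamilton–Jacobi approach to inference with random data [16].

**Notation** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $1_A$ for the indicator vector of $A$, and $[z]^+=\max\{z,0\}$. The binary divergence is $D_2(\cdot\|\cdot)$. For a distribution $w$ on $[p]$, its divergence from uniform is $D(w)=\sum_jw_j\log(pw_j)$. Throughout, $\ell:=\log(p/k)$ and $\rho:=d/n\le\frac12$, and limits are taken with
$$k\to\infty,\qquad \ell\to\infty,\qquad n=\Theta(k\ell),\qquad d/\ell\to\infty. \tag{3}$$
The last condition is equivalent to $k\rho\to\infty$. All divergences to infinity may be arbitrarily slow.

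### 1.1 Definition and Probabilistic Construction of Entropy Expanders

For a set $A$ of columns, let $f_a(A)$ be the fraction of them that have a one in row $a$. Vertex expansion asks that few of these fractions vanish. We ask that they be evenly spread.

**Definition 1.** A sequence of matrices $\mathbf X\in\{0,1\}^{n\times p}$ with $d$ ones per column is an *entropy expander* if, for some sequence $\eta\to0$,
$$\sum_{a=1}^nD_2\big(f_a(A)\,\|\,\rho\big)\le\log\frac p{|A|}+\eta\ell\qquad\text{whenever }|A|\ge ke^{\eta\ell}, \tag{4}$$
$$\|\mathbf X-\rho\mathbf 1\mathbf 1^T\|^2\le\eta\ell\cdot\rho p. \tag{5}$$
It is *separated* if for every $\alpha>0$ there is $c>0$ such that, for large $p$, all $k$-sets $A,A'$ with $|A\setminus A'|\ge\alpha k$ satisfy $\|\mathbf X(1_A-1_{A'})\|^2\ge ckd$.

Increasing $\eta$ weakens both conditions, so we assume that $\eta\ell\to\infty$.

Measuring expansion by entropy is standard in the study of conductors and extractors [17, 18]. A row missed by $A$ contributes at least $\rho$ to the sum in (4). Hence $A$ is adjacent to all but a fraction $(\log(p/|A|)+\eta\ell)/d$ of the rows. Condition (5) is spectral expansion, with an unbounded factor of slack allowed over the random value $\Theta(\rho p)$. Separation is used only to pass from an estimate of $\mathbf X\beta$ to an estimate of the support.

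The following is proved in Appendix A.

**Lemma 1.** *Assume (3) and $k\le p^{\theta}$ for a fixed $\theta<1$. If the columns are independent and uniform among the binary vectors of weight $d$, then $\mathbf X$ is a separated entropy expander with probability tending to one.*

### 1.2 Support Recovery: Problem Statement

The matrix $\mathbf X$ is fixed. The support $S$ is uniform among the $k$-subsets of $[p]$, the signal is $\beta=b1_S$, and $\mathbf Z\sim N(\mathbf 0,\sigma^2\mathbf I)$. A decoder knows $(\mathbf X,k,b,\sigma)$, observes (1), and returns a $k$-set $\hat S$. As in [1], we place no limit on its computation. We define
$$\mathrm{SNR}:=\frac{k\rho(1-\rho)b^2}{\sigma^2}.$$
The factor $1-\rho$ removes the power of the known vector $kb\rho\mathbf 1$.

### 1.3 Joint Distributions and Properties

Let $\mathbf x$ be the matrix with columns $\mathbf x_j=(\mathbf X_j-\rho\mathbf 1)/\sqrt{\rho(1-\rho)}$, so that $\|\mathbf x_j\|^2=n$. From now on $\mathbf Z$ is standard Gaussian. With $t=\mathrm{SNR}$, the observation is equivalent to
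$$\mathbf Y_S=\sqrt{t/k}\;\mathbf x1_S+\mathbf Z. \tag{6}$$

We also use a model with independent indices. Let $J_1,\dots,J_k$ be i.i.d. uniform on $[p]$, and put $\mathbf s_{\mathcal I}=\sum_{i\in\mathcal I}\mathbf x_{J_i}$ for $\mathcal I\subseteq[k]$. For $0\le\kappa\le k$, define
$$\mathbf s=\mathbf s_{[\kappa]},\qquad \mathbf Y=\sqrt{t/k}\;\mathbf s+\mathbf Z,\qquad N_j=|\{i\le\kappa:J_i=j\}|, \tag{7}$$
$$I_\kappa(t)=I(J_1,\dots,J_\kappa;\mathbf Y),\qquad \mu_\kappa(t)=\frac1{kn}\mathbb E\|\mathbf s-\mathbb E[\mathbf s|\mathbf Y]\|^2.$$
The I-MMSE identity [14] and comparison with a linear estimator give
$$I_\kappa'(t)=\frac n2\mu_\kappa(t),\qquad 0\le\mu_\kappa(t)\le\frac1{1+t}. \tag{8}$$
The identity holds in the same form for (6).

By the maximum-entropy property of the geometric law, a non-negative integer variable with mean at most $z$ has entropy at most
$$z\big(1+\log(1+1/z)\big). \tag{9}$$

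**Lemma 2.** *For $\kappa=k$, the two models can be coupled so that $\Gamma:=1_S-N$ satisfies $\mathbb E\|\Gamma\|_1=o(k)$ and $H(\Gamma)=o(n)$. Consequently $I(S;\mathbf Y_S)=I_k(t)+o(n)$ uniformly in $t$.*

*Proof.* Complete $\{J_1,\dots,J_k\}$ uniformly at random to a $k$-set $S$. The positive and negative parts of $\Gamma$ each have expected sum at most $k^2/p$. By symmetry, each of their coordinates has mean at most $e^{-2\ell}$, so (9) gives $H(\Gamma)=O(k\ell e^{-\ell})$. Given $\Gamma$, the two observations are translates of each other. Their differential entropies therefore differ by at most $H(\Gamma)$. □

In particular, every matrix of column weight $d$ satisfies
$$I(S;\mathbf Y_S)\le\min\Big\{k\ell,\ \frac n2\log(1+t)\Big\}+o(n). \tag{10}$$

## 2 Main Results

Our first result concerns recovery of almost all of the support, and our second concerns exact recovery. Write
$$R:=\frac{2k\ell}n,\qquad \mathrm{SNR}^*:=e^R-1.$$

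### 2.1 Approximate Recovery

**Theorem 1.** *Assume (3) and $n\ge2k\ell$. For every entropy expander, uniformly in the SNR,*
$$I(S;\mathbf Y_S)=\min\Big\{k\ell,\ \frac n2\log(1+\mathrm{SNR})\Big\}+o(n). \tag{11}$$
*Moreover, for every fixed $\zeta>0$:*

* *(Achievability) If $\mathrm{SNR}\ge(1+\zeta)\mathrm{SNR}^*$ and $\mathbf X$ is separated, then some decoder has $\mathbb E|S\setminus\hat S|=o(k)$.*
* *(Converse) If $\mathrm{SNR}\le(1-\zeta)\mathrm{SNR}^*$, then every decoder has $\mathbb E|S\cap\hat S|=o(k)$.*

*Proof.* See Section 4, where the result is also proved for real matrices. □

**Remark 1.** Vertex expansion cannot replace (4), and the constant in (4) matters. Take a separated entropy expander with $n/2$ rows and write each row twice. This preserves $\rho$, every vertex-expansion ratio, separation, and (5). It preserves (4) up to a factor of two. Yet the mutual information is at most $\frac n4\log(1+2\,\mathrm{SNR})+o(n)$, which is strictly below the Gaussian value.

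### 2.2 Low-SNR and High-SNR Behavior

In terms of the number of measurements, Theorem 1 shows that every separated entropy expander succeeds when
$$n\ge(1+\zeta)\frac{2k\log(p/k)}{\min\{1,\log(1+\mathrm{SNR})\}}. \tag{12}$$
For $\mathrm{SNR}\le e-1$, this is (2). By (10) and Fano's inequality, it cannot be improved by any choice of matrix.

For larger SNR, our guarantee stays at $2k\log(p/k)$. We do not know whether this saturation is necessary. The assumption $n\ge2k\ell$ enters the interpolation only through the elementary inequality (22) below.

### 2.3 Exact Recovery

Let $\delta_r$ be the restricted isometry constant of order $r$ of $\mathbf x/\sqrt n$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mathbf X$ is separated and that $\delta_r\to0$ whenever $r=o(k)$. Then some decoder has $\mathbb P[\hat S\ne S]\to0$, provided that*
$$\mathrm{SNR}\ge(1+\zeta)\max\Big\{\mathrm{SNR}^*,\ \frac{2k}n\big(\sqrt{\log p}+\sqrt{\log k}\big)^2\Big\}. \tag{13}$$

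*Proof.* See Appendix C. □

The additional hypothesis holds for the random construction when $\rho=\Theta(1)$, the density considered in [1]; see Appendix A. If $k=p^{o(1)}$, the second term in (13) is $R+o(1)$, which is less than $e^R-1$. In that case the exact-recovery error probability passes from one to zero at $\mathrm{SNR}^*$.

## 3 Numerical Evaluations and Comparisons

The table lists $n/(k\log(p/k))$ at three thresholds. The last row is $2(1+1/\mathrm{SNR})$, obtained by treating the other active columns as noise. This is also the threshold reached by iterative thresholding with equal powers on Gaussian designs [19].

| SNR | 0.25 | 0.5 | 1 | $e-1$ | 5 |
|---|---|---|---|---|---|
| Gaussian threshold (2) | 8.96 | 4.93 | 2.89 | 2.00 | 1.12 |
| Every separated entropy expander (12) | 8.96 | 4.93 | 2.89 | 2.00 | 2.00 |
| Treating other columns as noise | 10.00 | 6.00 | 4.00 | 3.16 | 2.40 |

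The deterministic guarantee improves on the last row at every SNR. Up to $e-1$, it captures the entire gain of joint decoding.

## 4 Proofs

### 4.1 Preliminary Definitions

Let $\bar{\mathbf x}_A$ be the average of the columns in $A$, and let $J$ be uniform on $[p]$. We use only the following properties of $\mathbf x$.

* **(C1)** There is $\eta\to0$, with $\eta\ell\to\infty$, such that for each fixed $B$,
$$\langle\mathbf u,\bar{\mathbf x}_A\rangle\le\tfrac12\|\mathbf u\|^2+\log(p/|A|)+o(\ell)$$
uniformly over $|A|\ge ke^{\eta\ell}$ and $\|\mathbf u\|_\infty\le B/\sqrt k$.
* **(C2)** $\|\mathbf x\|^2=o(\ell p)$.
* **(C3)** $\sum_a(\mathbb E x_{aJ}^2)^2=O(n)$ and $\sum_a\mathbb Ex_{aJ}^4=O(kn)$.

For example, (C1) holds if every large set satisfies $\|\bar{\mathbf x}_A\|^2\le2\log(p/|A|)+o(\ell)$.

**Lemma 3.** *Entropy expanders satisfy (C1)–(C3).*

*Proof.* Let $\Lambda$ be the log-moment generating function of a standardized Bernoulli$(\rho)$ variable. The variational formula for divergence gives
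$$\langle\mathbf u,\bar{\mathbf x}_A\rangle\le\sum_a\big(D_2(f_a(A)\|\rho)+\Lambda(u_a)\big).$$
The standardized variable is bounded by $\rho^{-1/2}$, and $|u_a|\rho^{-1/2}\le B/\sqrt{k\rho}\to0$. Hence $\Lambda(u_a)=(1+o(1))u_a^2/2$. Since $\|\mathbf u\|^2=O(\ell)$, (4) gives (C1).

Condition (C2) is (5). Applying (5) to the all-ones vector shows that $r_a:=f_a([p])/\rho$ satisfies $\sum_a(r_a-1)^2\le\eta\ell/\rho=o(n)$. Now (C3) follows from $\mathbb Ex_{aJ}^2\le1+r_a$ and $x_{aj}^2\le1/\rho$. □

Theorem 1 is therefore a special case of the following.

**Theorem 3.** *Let $k,\ell\to\infty$ and $2k\ell\le n=O(k\ell)$. Let $\mathbf x$ be any real matrix with $\|\mathbf x_j\|^2=n$ that satisfies (C1)–(C3). Then the conclusions of Theorem 1 hold for (6), with the separation inequality read as $\|\mathbf x(1_A-1_{A'})\|^2\ge ckn$.*

We work in the model (7) until Section 4.5. All error terms are uniform over $\kappa\le k$ and bounded $t$.

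### 4.2 Sums of Active Columns

The columns that remain undecoded form a subset of the active ones, and this subset depends on the noise. We therefore need bounds that hold for all subsets at once. Define
$$\Delta=\max_{\mathcal I\subseteq[k]}\big|\|\mathbf s_{\mathcal I}\|^2-n|\mathcal I|\big|,\qquad W_\epsilon=\max_{\mathcal I\subseteq[k]}\ \max_{|\Omega|\le\epsilon n}\ \sum_{a\in\Omega}(\mathbf s_{\mathcal I})_a^2.$$

**Lemma 4.** *We have $\mathbb E\Delta=o(kn)$ and $\mathbb EW_\epsilon\le(C\epsilon^{1/4}+o(1))kn$, where $C$ does not depend on $\epsilon$.*

*Proof.* See Appendix B. □

Now let $U$ be a random variable that determines $\mathbf Y$. Let $\mathcal H\subseteq[\kappa]$ be a random set of *hidden* indices such that $K:=|\mathcal H|$ and $\mathbf s-\mathbf s_{\mathcal H}$ are functions of $U$. Define
$$\mathbf m=\mathbb E[\mathbf s_{\mathcal H}|U],\qquad y=\frac Kk,\qquad q=\frac{\|\mathbf m\|^2}{kn},\qquad v=\frac{\mathbb E[\|\mathbf s_{\mathcal H}-\mathbf m\|^2\,|\,U]}{kn}. \tag{14}$$
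Thus $q$ and $v$ are the explained and unexplained parts of the hidden energy. Since $\mathbf s_{\mathcal H}-\mathbf m=\mathbf s-\mathbb E[\mathbf s|U]$, we have $\mathbb Ev\le\mu_\kappa(t)$.

**Lemma 5.** *We have $\mathbb E|q+v-y|=o(1)$ and $\mathbb E\big[v-\frac y{1+ty}\big]^+=o(1)$.*

*Proof.* The first claim follows from Lemma 4 and the identity $(q+v)kn=\mathbb E[\|\mathbf s_{\mathcal H}\|^2|U]$.

For the second, put $\gamma=t/k$ and $\lambda=\sqrt\gamma K/(1+\gamma K)$, so that $\lambda^2\le k$. The estimator $\lambda(\sqrt\gamma\,\mathbf s_{\mathcal H}+\mathbf Z)$ of $\mathbf s_{\mathcal H}$ is a function of $U$. Expanding its squared error gives the upper bound
$$\frac{nK}{1+\gamma K}+\Delta+2\sqrt k\sum_{i\le k}|\langle\mathbf x_{J_i},\mathbf Z\rangle|+k\big|\|\mathbf Z\|^2-n\big|.$$
The last three terms have total mean $o(kn)+O(k^{3/2}\sqrt n)$. This is $o(kn)$ because $k=o(n)$. Taking conditional expectations given $U$ proves the claim. □

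### 4.3 Bounding the Explained Energy

Expansion applies only to large sets, so we first make the posterior diffuse.

Put $\vartheta=e^{-2\eta\ell}$ and start from $\mathbf Y$. As long as some unrevealed count $N_j$ has conditional mean greater than $\vartheta$, given everything seen so far, reveal the first such count. Let $T$ be the transcript, and let $U=(\mathbf Y,T)$.

By (9), a count with conditional mean $z>\vartheta$ has conditional entropy at most $z(1+\log(1+1/\vartheta))$. The expected sum of these conditional means equals the expected sum of the revealed counts, which is at most $k$. The chain rule therefore gives
$$H(T|\mathbf Y)\le k(2\eta\ell+2)=o(n). \tag{15}$$

Let $\mathcal H$ be the set of $i\le\kappa$ for which the count of column $J_i$ was not revealed, and use the notation (14). When $K\ge1$, define a distribution $w$ by $w_j=\mathbb E[N_j|U]/K$ on unrevealed columns and $w_j=0$ elsewhere. Then
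$$\mathbf m=K\sum_jw_j\mathbf x_j,\qquad Kw_j\le\vartheta. \tag{16}$$
When $K=0$, we interpret $KD(w)$ as zero.

The next lemma is the only use of (C1). It shows that a diffuse posterior can explain energy only by carrying information about individual indices.

**Lemma 6.** *For every fixed $\alpha>0$,*
$$\mathbb E\Big[\mathbb 1\{y\ge\alpha\}\Big[\frac qy-\frac{2K}nD(w)\Big]^+\Big]=o(1).$$

*Proof.* Fix $B$, and obtain $\mathbf m^\flat$ from $\mathbf m$ by zeroing the entries of magnitude greater than $B\sqrt k$. If $\|\mathbf m\|^2\le2kn$, at most $2n/B^2$ entries are zeroed, and Jensen's inequality gives $\|\mathbf m-\mathbf m^\flat\|^2\le\mathbb E[W_{2/B^2}|U]$. Otherwise, the bound $\|\mathbf m\|^2\le kn+\mathbb E[\Delta|U]$ gives $\|\mathbf m\|^2\le2\mathbb E[\Delta|U]$. Hence
$$\mathbb E\|\mathbf m-\mathbf m^\flat\|^2\le\big(O(B^{-1/2})+o(1)\big)kn. \tag{17}$$

Condition on a value of $U$ with $y\ge\alpha$. Let $\mathbf u=\mathbf m^\flat/K$, so that $\|\mathbf u\|_\infty\le B/(\alpha\sqrt k)$. Sort the columns by decreasing $\langle\mathbf u,\mathbf x_j\rangle$, and let $\mathcal E$ consist of the first $L=\lceil ke^{\eta\ell}\rceil$. For $r>L$, apply (C1) to the first $r$ columns. This bounds the $r$-th inner product by $\frac12\|\mathbf u\|^2+\log(p/r)+o(\ell)$.

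Put $\phi_j=\langle\mathbf u,\mathbf x_j\rangle\mathbb 1\{j\notin\mathcal E\}$. Since $\sum_{L<r\le p}1/r\le\ell$, we obtain
$$\log\Big(\frac1p\sum_je^{\phi_j}\Big)\le\tfrac12\|\mathbf u\|^2+o(\ell).$$
With $\mathbf m_{\mathcal E}=K\sum_{j\in\mathcal E}w_j\mathbf x_j$, the variational formula for $D(w)$ now gives
$$KD(w)\ge\langle\mathbf u,\mathbf m-\mathbf m_{\mathcal E}\rangle-\frac K2\|\mathbf u\|^2-o(n)=\frac{\|\mathbf m^\flat\|^2}{2K}-\langle\mathbf u,\mathbf m_{\mathcal E}\rangle-o(n). \tag{18}$$

We have $\mathbf m_{\mathcal E}=\mathbb E[\mathbf s_{\mathcal I}|U]$ for $\mathcal I=\{i\in\mathcal H:J_i\in\mathcal E\}$. By (16), $\mathbb E[|\mathcal I|\,|\,U]\le L\vartheta=o(k)$. Thus $\|\mathbf m_{\mathcal E}\|^2\le o(kn)+\mathbb E[\Delta|U]$. Since $\|\mathbf u\|=O(\sqrt{n/k})$, the term $|\langle\mathbf u,\mathbf m_{\mathcal E}\rangle|$ has mean $o(n)$ on $\{y\ge\alpha\}$.

Multiply (18) by $2/n$ and use (17). The expectation in the lemma is at most $O(B^{-1/2})/\alpha+o(1)$, and $B$ is arbitrary. □

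### 4.4 Interpolation Along the Capacity Curve

For $\tau=\kappa/k$, define the normalized missing information and the capacity curve by
$$F(\tau,t)=R\tau-\frac2nI_\kappa(t),\qquad \psi(\tau)=\frac{e^{R\tau}-1}\tau,$$
with $\psi(0)=R$. The function $\psi$ is increasing, its first two derivatives are uniformly bounded on $[0,1]$, and
$$\psi+\tau\psi'=R(1+\tau\psi). \tag{19}$$

By the chain rule and the independence of the indices,
$$0\le I_\kappa(t)-I_{\kappa-h}(t)=I(J_1,\dots,J_h;\mathbf Y)\le I_h(t)\le\frac{nth}{2k}. \tag{20}$$
Also $\partial_tF=-\mu_\kappa$ by (8). Thus $F$ is uniformly Lipschitz in both arguments for bounded $t$.

**Lemma 7.** *Let $1\le h\le\kappa\le k$ and $\delta=h/k$. For $\psi(\tau)\le t\le\psi(\tau)+1$,*
$$F(\tau,t)-F(\tau-\delta,t)\le\delta\,\psi'(\tau)\,\mu_\kappa(t)+o(1).$$

*Proof.* Take $U$ from Section 4.3. The indices are independent, and they are exchangeable given $U$. Hence (15) and (20) give
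$$I_\kappa-I_{\kappa-h}\ge I(J_1,\dots,J_h;U)-o(n)\ge hI(J_1;U)-o(n).$$
Exchangeability also gives $\mathbb P[J_1=j|U]=\mathbb E[N_j|U]/\kappa$, so
$$\kappa I(J_1;U)=\mathbb E\sum_j\mathbb E[N_j|U]\log\frac{p\,\mathbb E[N_j|U]}\kappa.$$
The revealed counts are integers, so they contribute at least $(\kappa-K)\ell$ to the sum. The others contribute $KD(w)+K\log(K/\kappa)\ge KD(w)-\kappa$. Since $k=o(n)$, it follows that
$$F(\tau,t)-F(\tau-\delta,t)\le\frac\delta\tau\,\mathbb E\Big[Ry-\frac{2K}nD(w)\Big]+o(1). \tag{21}$$

Fix $\alpha>0$. On $\{y<\alpha\}$, the expression in brackets is at most $\alpha$. On $\{y\ge\alpha\}$, put $v_0=\min\{v,y/(1+ty)\}$. By Lemmas 5 and 6, the expression is then at most $Ry-1+v_0/y$, up to an error of mean $o(1)$. We claim that
$$Ry-1+\frac{v_0}y\le\tau\psi'(\tau)\,v_0\qquad\text{for }0<y\le\tau,\quad0\le v_0\le\frac y{1+ty}. \tag{22}$$

Both sides are affine in $v_0$, so it suffices to check the endpoints. At $v_0=0$, the claim is $Ry\le1$, which holds since $R\le1$. At $v_0=y/(1+ty)$, it is equivalent to $R(1+ty)\le t+\tau\psi'$. This follows from (19):
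$$R(1+ty)\le R(1+\tau\psi)+R\tau(t-\psi)\le\psi+\tau\psi'+(t-\psi).$$

The expectation in (21) is therefore at most $\tau\psi'(\tau)\mathbb Ev+\alpha+o(1)$. The lemma follows because $\mathbb Ev\le\mu_\kappa(t)$, $\delta\le\tau$, and $\alpha$ is arbitrary. □

### 4.5 Proof of Theorems 1 and 3

**Mutual information.** We average $F$ over a strip above the curve:
$$G(\tau)=\int_{\psi(\tau)}^{\psi(\tau)+1}F(\tau,t)\,dt.$$
Put $t_1=\psi(\tau)$, $t_0=\psi(\tau-\delta)$, and $Q=F(\tau,t_1)-F(\tau,t_1+1)$. Integrating Lemma 7, and using $\partial_tF=-\mu_\kappa$, gives
$$\int_{t_1}^{t_1+1}\big(F(\tau,t)-F(\tau-\delta,t)\big)\,dt\le\delta\psi'(\tau)Q+o(1).$$
Since $F$ is Lipschitz and $t_1-t_0=\delta\psi'(\tau)+O(\delta^2)$,
$$\int_{t_1}^{t_1+1}F(\tau-\delta,t)\,dt-\int_{t_0}^{t_0+1}F(\tau-\delta,t)\,dt=-\delta\psi'(\tau)Q+O(\delta^2).$$
The first-order terms cancel when we add these, so $G(\tau)-G(\tau-\delta)\le O(\delta^2)+o(1)$.

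Sum this over the grid $\kappa=\lfloor ik/M\rfloor$, $i=0,\dots,M$, with $M$ fixed. Since $G(0)=0$, we get $G(1)\le O(1/M)+o(1)$. As $M$ is arbitrary, $G(1)\le o(1)$.

By Lemma 2 and (10), $F(1,t)\ge-o(1)$ for all $t$. Together with the Lipschitz property, this forces $F(1,t^*)=o(1)$ at $t^*=\psi(1)=\mathrm{SNR}^*$. That is,
$$I_k(t^*)=k\ell+o(n)=\frac n2\log(1+t^*)+o(n).$$

For $t\ge t^*$, monotonicity and (10) give $I_k(t)=k\ell+o(n)$. For $t\le t^*$, consider $\frac n2\log(1+t)-I_k(t)$. It vanishes at $t=0$, is non-decreasing by (8), and is $o(n)$ at $t^*$. It is thus $o(n)$ throughout. Lemma 2 now yields (11).

**Achievability.** Let $t\ge(1+\zeta)t^*$. In the model (6), the mutual information increases by $o(n)$ between $t^*$ and $t$. The minimum mean-square error is non-increasing in $t$, so the I-MMSE identity gives
$$\mathbb E\big\|\mathbf x1_S-\mathbb E[\mathbf x1_S|\mathbf Y_S]\big\|^2=o(kn).$$
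Choose the $k$-set $\hat S$ for which $\mathbf x1_{\hat S}$ is closest to this conditional mean. The triangle inequality gives $\mathbb E\|\mathbf x(1_S-1_{\hat S})\|^2=o(kn)$. By separation and Markov's inequality, $\mathbb P[|S\setminus\hat S|\ge\alpha k]\to0$ for every $\alpha>0$.

**Converse.** Let $t\le(1-\zeta)t^*$. Under the coupling of Lemma 2, any estimate $\hat S$ is a function of $(\mathbf Y,\Gamma)$. Now take
$$T=\big(\Gamma,(N_j)_{j\in\hat S}\big),\qquad U=(\mathbf Y,T),\qquad\mathcal H=\{i:J_i\notin\hat S\}.$$
Then $H(T|\mathbf Y)\le H(\Gamma)+\log\binom{2k}k=o(n)$, and Lemma 5 applies.

Fix a small $\xi>0$, so that $t+\xi\le t^*$. Let $\mathbf Y'=\sqrt{\xi/k}\,\mathbf s+\mathbf Z'$, where $\mathbf Z'$ is independent standard noise. The pair $(\mathbf Y,\mathbf Y')$ is equivalent to a single observation at SNR $t+\xi$. The Gaussian maximum-entropy bound gives
$$I_k(t+\xi)-I_k(t)=I(\mathbf s;\mathbf Y'|\mathbf Y)\le H(T|\mathbf Y)+I(\mathbf s;\mathbf Y'|U)\le o(n)+\frac{n\xi}2\mathbb Ev.$$
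By (11) and Lemma 5, this implies
$$\frac1{1+t+\xi}\le\mathbb E\frac y{1+ty}+o(1).$$
Since $t\le e-1$, we have $\frac1{1+t}-\frac y{1+ty}\ge e^{-2}(1-y)$. Therefore $\mathbb E[1-y]\le e^2\xi+o(1)$. Finally, $|S\cap\hat S|\le k(1-y)+\|\Gamma\|_1$, and $\xi$ is arbitrary. □

## 5 Conclusion

We have shown that the agreement between expander and Gaussian measurements at moderate and high noise is a deterministic consequence of entropy expansion. It holds for the mutual information, for the recovery threshold, and for the all-or-nothing nature of the transition.

The main question left open is whether the condition $n\ge2k\log(p/k)$ can be removed. We have not treated unequal amplitudes or efficient decoding. We also give no explicit matrices, although Theorem 1 reduces their construction to that of separated entropy expanders.

## A Proof of Lemma 1

Here $\ell=\Theta(\log p)$. We use two standard binomial estimates, valid for $\rho\le\frac12$. First, $\mathbb P[\mathrm{Bin}(n,\rho)=d]=\Omega(d^{-1/2})$. Second, every atom of $\mathrm{Bin}(m,\rho)$ is $O((m\rho)^{-1/2})$.

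**Condition (4).** Split the rows into $M\ge2$ nearly equal blocks, and let $\Omega$ be the complement of one block. By the two estimates, the law of a column restricted to $\Omega$ is at most $C\sqrt M$ times the i.i.d. Bernoulli$(\rho)$ law.

A fixed set $A$ of $r$ columns has at most $(r+1)^n$ possible vectors of row counts. Under the i.i.d. law, each has probability at most $\exp(-r\sum_{a\in\Omega}D_2(f_a\|\rho))$. For $r\ge n\log(p+1)$, we have $(r+1)^n\le e^r$. A union bound over the at most $(ep/r)^r$ sets shows that, except with probability $e^{-r}$, all of them satisfy
$$\sum_{a\in\Omega}D_2(f_a(A)\|\rho)\le\log(p/r)+C_M,\qquad C_M=3+\log(C\sqrt M).$$

Take a further union bound over $r$ and the $M$ blocks, and then average over the blocks. Since $\log(p/r)\le\ell$, the sum over all rows is at most $\log(p/r)+2\ell/M+2C_M$. As $n\log(p+1)=ke^{o(\ell)}$, letting $M\to\infty$ slowly proves (4).

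**Condition (5).** The matrix Chernoff bound [21] applies to independent positive semidefinite $n\times n$ matrices of norm at most $L$ whose expected sum has norm at most $\mu$. It states that their sum has norm greater than $6\mu$ with probability at most $n2^{-6\mu/L}$. Apply it to the matrices $\mathbf x_j\mathbf x_j^T$, with $L=n$ and $\mu=2p$. Since $p/n=p^{\Omega(1)}$, we get $\|\mathbf x\|^2\le12p$ with probability tending to one.

**Separation.** Put $\nu=k\rho$, and fix $k$-sets $A,A'$ with $|A\setminus A'|\ge\alpha k$. By the change of measure in [1, Lemma 2], we may treat their columns as i.i.d. Bernoulli at the cost of a factor $(n+1)^{2k}=e^{O(n)}$.

The entries $V_a$ of $\mathbf X(1_A-1_{A'})$ are then independent integers with atoms $O((\alpha\nu)^{-1/2})$. For fixed $c$ and large $\nu$, summing over the integers gives $\mathbb Ee^{-V_a^2/(c\nu)}\le C\sqrt{c/\alpha}$. Since $\nu n=kd$, Markov's inequality gives
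$$\mathbb P\Big[\sum_aV_a^2\le ckd\Big]\le\big(eC\sqrt{c/\alpha}\big)^n.$$
There are $e^{O(n)}$ pairs of sets, so a sufficiently small $c=c(\alpha)$ works. A diagonal argument covers all $\alpha$. □

**The hypothesis of Theorem 2.** Suppose that $\rho=\Theta(1)$. The vectors $\sqrt{(n-1)/n}\,\mathbf x_j$ are independent and isotropic in $\mathbf 1^\perp$, and they have constant norm. They are uniformly sub-Gaussian, by the comparison above with $M=2$. For such columns, [22, Thm. 5.65] gives $\delta_r\le\delta$ with probability $1-2e^{-c\delta^2n}$ whenever $n\ge C\delta^{-2}r\log(ep/r)$. Taking $r=\lceil\alpha k\rceil$ and letting $\alpha\to0$ slowly verifies the hypothesis.

## B Proof of Lemma 4

Let $\omega=\|\mathbf x\|/\sqrt p$. Then $\mathbb E|\langle\mathbf u,\mathbf x_J\rangle|\le\omega\|\mathbf u\|$ for every $\mathbf u$, and (C2) gives $k\omega=o(\sqrt{kn})$.

Let $\mathbf g=\sum_i\varepsilon_i\mathbf x_{J_i}$, where the $\varepsilon_i$ are independent uniform signs. Symmetrization and the Rademacher contraction inequality [20] show that every bounded set $\mathcal V\subseteq\mathbb R^n$ satisfies
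$$\mathbb E\sup_{\mathbf u\in\mathcal V}\sum_i|\langle\mathbf u,\mathbf x_{J_i}\rangle|\le k\omega\sup_{\mathbf u\in\mathcal V}\|\mathbf u\|+2\,\mathbb E\sup_{\mathbf u\in\mathcal V}\langle\mathbf u,\mathbf g\rangle. \tag{23}$$
The same holds when both sums over $i$ are restricted to a fixed subset of $[k]$. Taking $\mathcal V$ to be the unit ball gives $\mathbb E\max_{\mathcal I}\|\mathbf s_{\mathcal I}\|\le k\omega+2\sqrt{kn}$.

**The bound on $\Delta$.** For a uniformly random subset $\mathcal P\subseteq[k]$,
$$\|\mathbf s_{\mathcal I}\|^2-n|\mathcal I|=4\,\mathbb E_{\mathcal P}\langle\mathbf s_{\mathcal I\cap\mathcal P},\mathbf s_{\mathcal I\setminus\mathcal P}\rangle.$$
Condition on $\mathcal P$ and $(J_i)_{i\in\mathcal P}$. Apply (23) to the remaining indices, with $\mathcal V=\{\mathbf s_{\mathcal I}:\mathcal I\subseteq\mathcal P\}$. The last supremum in (23) is at most $\sum_{i\in\mathcal P}|\langle\mathbf x_{J_i},\mathbf g\rangle|$. By independence, its unconditional mean is at most $k\omega\sqrt{kn}$. Thus
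$$\mathbb E\Delta\le4k\omega\big(k\omega+4\sqrt{kn}\big)=o(kn).$$

**The bound on $W_\epsilon$.** Let $\mathcal V$ be the set of unit vectors with at most $\epsilon n$ non-zero entries. Hölder's inequality gives $\sup_{\mathcal V}\langle\mathbf u,\mathbf g\rangle\le(\epsilon n)^{1/4}\|\mathbf g\|_4$. By (C3),
$$\mathbb E\|\mathbf g\|_4^4\le\sum_a\big(3k^2(\mathbb Ex_{aJ}^2)^2+k\,\mathbb Ex_{aJ}^4\big)=O(k^2n).$$
Hence (23) gives $\mathbb E\sqrt{W_\epsilon}\le(O(\epsilon^{1/4})+o(1))\sqrt{kn}$.

Finally, $W_\epsilon\le kn+\Delta$ implies $W_\epsilon\le\sqrt{2kn\,W_\epsilon}+2\Delta$. Taking expectations completes the proof. □

## C Proof of Theorem 2

By Theorem 1, there are an estimate $S_0$ and a deterministic $r_0=o(k)$ such that $|S\setminus S_0|\le r_0$ with probability tending to one. Let $\hat S$ minimize the squared residual in (6) among the $k$-sets that differ from $S_0$ by at most $r_0$ swaps.

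Suppose that $|S\setminus S_0|\le r_0$ but $\hat S\ne S$. Put $A=S\setminus\hat S$ and $A'=\hat S\setminus S$. These sets have a common size $r$ with $1\le r\le2r_0$. Comparing the residuals of $\hat S$ and $S$ gives
$$\langle\mathbf Z,\mathbf x1_{A'}\rangle-\langle\mathbf Z,\mathbf x1_A\rangle\ge\tfrac12\sqrt{t/k}\,\|\mathbf x(1_{A'}-1_A)\|^2\ge(1-o(1))\sqrt{t/k}\;rn. \tag{24}$$

Fix $\xi>0$. There are at most $p^r$ choices of $A'$ and $k^r$ choices of $A$, and each inner product on the left of (24) has variance $(1+o(1))rn$. By Gaussian tail bounds, except with probability $\sum_{r\ge1}(p^{-\xi r}+k^{-\xi r})=o(1)$, the left side is at most
$$(1+o(1))\,r\sqrt{2(1+\xi)n}\,\big(\sqrt{\log p}+\sqrt{\log k}\big)$$
for all of these sets simultaneously. For $\xi<\zeta$, this contradicts (13) and (24). □
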